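# Revisiting the null-cascade graph: a short proof of finite-time convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning benefits from sparse dynamic graphs that compute the exact average in finitely many rounds. Niwa, Takezawa, Zhang and Kleijn showed that their null-cascade graph does so, with commuting mixing matrices, for any number of nodes $n$ and any maximum degree $k\ge2$. Their proof diagonalizes the matrices and locates the null frequencies of each filter. We give a proof of a few lines that needs neither step. Each stage of the graph divides the period of the node values by one factor of $n$, so the values are constant after the last stage. We also prove that the required filters exist with positive weights, which the original argument leaves to a search. For $k\ge 2$, a closed formula can replace that search.

## 1 Introduction

In decentralized learning, $n$ nodes train a common model by alternating local updates with averaging over a communication graph. The convergence bounds for decentralized SGD improve when a short sequence of rounds comes close to global averaging [2]. One therefore looks for graphs that average quickly while each node contacts at most $k$ others per round.

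A dynamic graph, which cycles through $\tau$ mixing matrices, can average exactly. The 1-peer exponential graph does so when $n$ is a power of two [3]. The base-$(k+1)$ graph does so for every $n$, but its matrices need not commute [4]. Niwa et al. [1] obtained exact averaging together with commutativity for every $n$ and $k\ge2$. Their null-cascade graph combines Moving Average Filters (MAFs) with Steerable Nulling Filters (SNFs), and its finite-time convergence is their main result [1, Theorem 3].

The only proof of this theorem known to us is the original one. It uses the Discrete Fourier Transform (DFT), the frequency response of an MAF, and lemmas on expanded and shifted filters. It also takes for granted that the search for SNFs with positive weights succeeds. Table 1 compares it with the present proof.

Table 1: Comparison of the two proofs ($k\ge2$).

| | Niwa et al. [1] | This paper |
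|---|---|---|
| Quantity tracked | Frequencies not yet nulled | Period of the node values |
| Tools for convergence | DFT, MAF response, Lemmas 1–4 of [1] | One polynomial divisibility |
| MAF and SNF stages | Two arguments | One argument |
| Existence of positive SNFs | Not proved | Proved, in closed form |

We make two contributions.

**A short proof of finite-time convergence.** In Sec. 3 we show that every null-cascade graph averages exactly, whichever factorization of $n$ and whichever admissible filters are used. This is [1, Theorem 3], with the pseudocode read as in Sec. 2.2. The complete proof is Appendix A.

**Positive filters without a search.** In Sec. 4 we show that a null-cascade graph exists for every $n$ and $k\ge2$, with the number of rounds given in [1]. This goes beyond the original proof and is not used in Sec. 3.

The proofs do not rely on any result of [1] or on any other cited theorem.

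## 2 Preliminaries

Sec. 2.1 fixes notation, and Sec. 2.2 restates the construction of [1] in terms of polynomials. Throughout, $k\ge2$ and $r=\lfloor k/2\rfloor$, and $\mathrm j$ is the imaginary unit. We assume $n\ge2$, since a single node needs no communication.

### 2.1 Circulant mixing matrices and finite-time convergence

A mixing matrix is a nonnegative doubly stochastic $n\times n$ matrix. Put $\boldsymbol J=\frac1n\mathbf 1_n\mathbf 1_n^\top$.

**Definition 1** (Finite-time convergence). *Mixing matrices $\boldsymbol W^{(0)},\dots,\boldsymbol W^{(\tau-1)}$ are finite-time convergent if their product $\mathbf W$ equals $\boldsymbol J$.*

The expected spectral gap is the largest $p\le1$ such that $\|\mathbf X\mathbf W-\mathbf X\boldsymbol J\|_F^2\le(1-p)\|\mathbf X-\mathbf X\boldsymbol J\|_F^2$ for all $\mathbf X$. Thus Definition 1 says that $p=1$.

Let $\boldsymbol S$ be the cyclic shift matrix of order $n$. Circulant matrices are the polynomials in $\boldsymbol S$. A vector $\mathbf x\in\mathbb R^n$ is *$m$-periodic* if $\boldsymbol S^m\mathbf x=\mathbf x$.

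### 2.2 Null-cascade graph

**Definition 2** (MAF and SNF [1]). *For an integer $N\ge2$, the MAF is $M_N(z)=(1+z+\dots+z^{N-1})/N$. Given also a list $A$ of $r$ real targets and an expansion order $t\in\mathbb N$, the SNF is*

$$G_{A,t}(z)=\frac{P(z^t)}{P(1)},\qquad P(x)=\prod_{a\in A}\Big(1-2x\cos\frac{2\pi ta}{N}+x^2\Big).\tag{1}$$

*It is admissible if all $2r+1$ coefficients of $P$ are positive.*

By construction, an admissible $G_{A,t}$ vanishes at $z=e^{\pm2\pi\mathrm ja/N}$ for each $a\in A$.

**Definition 3** (Null-cascade graph [1]). *Write $n=N_1\cdots N_\lambda$ with integers $N_i\ge2$. Put $m_i=n/(N_1\cdots N_i)$, so that $m_0=n$ and $m_\lambda=1$. Stage $i$ uses the following filters with $N=N_i$.*

- *If $N_i\le k+1$, it uses the MAF.*
- *Otherwise, it uses finitely many admissible SNFs whose targets together include $1,\dots,\lfloor N_i/2\rfloor$.*

*Each filter $f$ of stage $i$ gives the matrix $f(\boldsymbol S^{m_i})$. This matrix may be multiplied by a power of $\boldsymbol S$ that moves one of its nonzero weights to the diagonal.*

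Algorithm 1 of [1] takes the factors in a particular order and moves the largest weight of each SNF to the diagonal. It selects the SNFs by the following search [1, Alg. 4], starting from $\beta=\{1,\dots,\lfloor N/2\rfloor\}$.

1. Let $A$ consist of the $r$ largest elements of $\beta$, padded with other targets if too few remain.
2. Try $t=1,2,\dots$ until $G_{A,t}$ is admissible, and output it.
3. If $t\ge2$, also output $G_{(t/\mu)A,\,\mu}$ for certain divisors $\mu$ of $t$. These filters have the same $P$, so they are admissible.
4. Delete the targets of the output filters from $\beta$, and repeat until $\beta$ is empty.

A target is deleted only when an output filter has it. Hence every graph returned by the algorithm satisfies Definition 3.

**Correspondence with the pseudocode.** Our $N_i$ are the factors $\nu+1$ of [1]. Our $m_i$ is their $m_\ell$ for an MAF and their $m_{\mathrm{base}}$ for an SNF. Our $t$ is their $m_{\mathrm{tmp}}$, and the target $a$ is their index $an/N$. We use three conventions.

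- Line 13 of their Alg. 4 multiplies the originally selected indices by $t$, as their line 22 and Example 5 require.
- Positions of weights are read modulo $n$, and coinciding weights are added.
- Their $\beta$ ends at $\lfloor(N-1)/2\rfloor$. This agrees with ours for odd $N$, in particular for every prime $N>k+1$. If an even factor above $k+1$ is left unsplit, we include $N/2$. Without it, convergence fails for $n=N=6$ and $k=2$.

## 3 Principle underlying the null-cascade graph

Let $F_i$ be the product of the filters of stage $i$. For both kinds of stage, the design amounts to the single property

$$z^{N_i}-1\quad\text{divides}\quad(z-1)F_i(z).\tag{2}$$

At the nodes, (2) means that stage $i$ turns $m_{i-1}$-periodic values into $m_i$-periodic values. For $n=15=3\cdot5$, for instance, the period falls from $15$ to $5$ and then to $1$. This yields the main theorem of [1].

**Theorem 1** (Finite-time convergence of the null-cascade graph). *For any $n$ and $k\ge2$, every null-cascade graph consists of commuting mixing matrices, each of uniform degree at most $k$. Their product in any order is $\boldsymbol J$. In particular, $p=1$.*

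Appendix A contains the proof.

## 4 Null-cascade graph in closed form

We next show that admissible SNFs can always be found. Take consecutive targets, and expand just enough to move the mean of their angles past $\pi/2$.

**Lemma 1** (Admissibility for consecutive targets). *Let $A=\{a,\dots,b\}$ consist of $r$ consecutive integers with $1\le a\le b\le N/2$. Then $G_{A,t}$ is admissible for*

$$t=\Big\lfloor\frac{N}{2(a+b)}\Big\rfloor+1.\tag{3}$$

The proof is in Appendix B.1. The lemma is close to a theorem of Evans and Greene [7], discussed in Appendix C.

For a factor $N>k+1$, put $h=\lfloor N/2\rfloor$ and use the target lists

$$A_l=\{b_l-r+1,\dots,b_l\},\qquad b_l=\max(h-lr,\ r),\qquad l=0,\dots,\lceil h/r\rceil-1.\tag{4}$$

**Theorem 2** (Existence and periodic interval). *Let $k\ge2$ and $n=N_1\cdots N_\lambda$, where $\kappa$ of the factors $N_i\ge2$ are at most $k+1$. The choices (3) and (4) define a null-cascade graph with*

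$$\tau=\kappa+\sum_{i:\,N_i>k+1}\Big\lceil\frac{N_i-1}{2\lfloor k/2\rfloor}\Big\rceil.\tag{5}$$

*Moreover, the search of Sec. 2.2 terminates if an incomplete last list is padded to $\{1,\dots,r\}$.*

The proof is in Appendix B.2. The count (5) is the one given in [1, Appendix B.3]. No padding arises for $k\in\{2,3\}$.

**Discussion.** Lemma 1 is needed only because the weights of an SNF occupy equally spaced positions. If arbitrary positions are allowed, a dimension count gives commuting, finite-time convergent matrices with the same degree bound and the same $\tau$ (Appendix B.3). Examples of the closed form appear in Appendix B.4.

## 5 Conclusion

The null-cascade graph averages exactly because each stage divides the period of the node values by a factor of $n$. One polynomial divisibility expresses this for MAFs and SNFs alike. For every $n$ and $k\ge2$, the filters can also be written down with positive weights and without a search.

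## A Proof of Theorem 1 in Sec. 3

Each filter has at most $k+1$ nonzero coefficients, which are positive and sum to one. One of them lies on the diagonal of the corresponding matrix. So each matrix is a circulant mixing matrix of uniform degree at most $k$. The matrices commute because they are polynomials in $\boldsymbol S$. Since $\boldsymbol S\boldsymbol J=\boldsymbol J$, we may ignore the optional powers of $\boldsymbol S$.

The polynomial $F_i$ vanishes at $e^{\pm2\pi\mathrm ja/N_i}$ for $1\le a\le\lfloor N_i/2\rfloor$, by the geometric sum for an MAF and by the choice of targets for SNFs. These are all the $N_i$-th roots of unity other than $1$. Hence $(z-1)F_i(z)=Q_i(z)(z^{N_i}-1)$ for a polynomial $Q_i$. Setting $z=\boldsymbol S^{m_i}$ gives

$$(\boldsymbol S^{m_i}-\boldsymbol I)\,F_i(\boldsymbol S^{m_i})=Q_i(\boldsymbol S^{m_i})\,(\boldsymbol S^{m_{i-1}}-\boldsymbol I).$$

Thus stage $i$ maps $m_{i-1}$-periodic vectors to $m_i$-periodic vectors.

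Every $\mathbf x$ is $n$-periodic, so $\mathbf W\mathbf x$ is $1$-periodic, that is, constant. Mixing preserves the sum of the entries, so $\mathbf W\mathbf x=\boldsymbol J\mathbf x$. ∎

## B Technical details for the closed form in Sec. 4

### B.1 Proof of Lemma 1

Put $\alpha=\pi t/N$, $\phi=(a+b)\alpha$ and $\rho=(r+1)\alpha$. Then

$$\pi/2<\phi\le\pi,\qquad 0<\rho\le\phi.\tag{6}$$

Indeed, (3) gives $\phi>\pi/2$. The bound $\phi\le\pi$ follows from $a+b\le N$ if $t=1$, and from $t\le2(t-1)\le N/(a+b)$ if $t\ge2$. Finally, $r+1=b-a+2\le a+b$.

**A recurrence.** Write $P(x)=\sum_s\gamma_sx^s$, with $\gamma_{-1}=0$ and $\gamma_0=1$, and let $D(x)=1-2x\cos\phi+x^2$. The angles in (1) are $\phi+l\alpha$ for $l=1-r,3-r,\dots,r-1$. This range is symmetric about $0$, so $P(x)=\prod_lD(xe^{\mathrm jl\alpha})$. Consequently

$$P(xe^{\mathrm j\alpha})\,D(xe^{-\mathrm jr\alpha})=\prod_{l=-r,\,2-r,\,\dots,\,r}D(xe^{\mathrm jl\alpha}),$$

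and the right side has real coefficients. The coefficient of $x^s$ on the left is

$$\gamma_se^{\mathrm js\alpha}-2\cos\phi\;\gamma_{s-1}e^{\mathrm j(s\alpha-\rho)}+\gamma_{s-2}e^{\mathrm j(s\alpha-2\rho)}.$$

Its imaginary part vanishes, which gives

$$u_s\gamma_s=v_s\gamma_{s-1}+w_s\gamma_{s-2},\tag{7}$$

where $u_s=\sin s\alpha$, $v_s=-2\cos\phi\,\sin(\rho-s\alpha)$ and $w_s=\sin(2\rho-s\alpha)$.

**Signs.** Let $1\le s\le r$, so that $0<s\alpha<\rho$. By (6), we have $u_s>0$, $v_s>0$ and

$$v_s+w_s-u_s=2(\cos\rho-\cos\phi)\sin(\rho-s\alpha)\ge0.$$

The angle $2\rho-s\alpha$ lies in $(0,2\pi)$ and decreases with $s$. Hence the indices with $w_s<0$ form an initial segment, possibly empty. On that segment, $\gamma_{s-1}\ge\gamma_{s-2}\ge0$ and (7) imply

$$u_s\gamma_s\ge(v_s+w_s)\gamma_{s-1}\ge u_s\gamma_{s-1}.$$

By induction, $\gamma_s\ge\gamma_{s-1}\ge1$ there. For the remaining $s\le r$ we have $w_s\ge0$, and (7) gives $\gamma_s>0$ by induction.

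Each factor in (1) is palindromic, so $\gamma_{2r-s}=\gamma_s$. All the coefficients are therefore positive. ∎

### B.2 Proof of Theorem 2

If $N>k+1$, then $h>r$. The lists (4) lie in $\{1,\dots,h\}$ and cover it, and their SNFs are admissible by Lemma 1.

There are $\lceil h/r\rceil=\lceil(N-1)/(2r)\rceil$ lists. This equality is immediate for odd $N$. For even $N$, it holds because the odd number $N-1$ is not a multiple of $2r$. Summing over the stages gives (5).

In the search, suppose that $\beta=\{1,\dots,b\}$, as is true initially. With the stated padding, $A$ consists of $r$ consecutive integers in $\{1,\dots,h\}$. Step 2 therefore stops no later than the value (3). The targets in Step 3 are at least $\min A$, so Step 4 leaves $\{1,\dots,\min A-1\}$. This is a shorter initial segment, and the search terminates by induction. ∎

### B.3 Filters with arbitrary positions

This alternative to Lemma 1 is the standard argument for Carathéodory's theorem. Fix a list $A$ from (4), and consider the polynomials $g$ with nonnegative coefficients such that

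$$g(1)=1,\qquad g(e^{2\pi\mathrm ja/N})=0\quad(a\in A).$$

The MAF $M_N$ is one of them. Choose one with the fewest terms.

The displayed conditions are $2r+1$ real linear equations. If $g$ had more than $2r+1$ terms, some nonzero real polynomial $v$ supported on those terms would solve the homogeneous equations. As $v(1)=0$, it has a positive coefficient. Take the largest $\varepsilon$ for which $g-\varepsilon v$ has nonnegative coefficients. This polynomial satisfies the same conditions with fewer terms, a contradiction.

So $g$ has at most $2r+1\le k+1$ terms. Being real, it also vanishes at the conjugate points. Use $g$ in place of $G_{A,t}$ and shift one weight to the diagonal. Appendix A then applies unchanged, and the number of matrices is again (5). ∎

### B.4 Examples of the closed form

**Example 1** ($k=2$). For $n=3\cdot5$, let $P(x)=1+2x\cos(\pi/5)+x^2$. The matrices are $M_3(\boldsymbol S^5)$, $P(\boldsymbol S)/P(1)$ and $P(\boldsymbol S^2)/P(1)$. Up to order and shifts, these are the filters of [1, Example 4]. For $n=17$, formula (3) assigns the orders $5,3,2,2,1,1,1,1$ to the targets $1,\dots,8$, in agreement with [1, Example 5].

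**Example 2** ($n=7$, $k=4$). The lists are $\{2,3\}$ with $t=1$ and $\{1,2\}$ with $t=2$. Both give the same polynomial

$$P(x)\approx1+2.247x+2.802x^2+2.247x^3+x^4,$$

and $P(\boldsymbol S)P(\boldsymbol S^2)/P(1)^2=\boldsymbol J$.

## C Related works

**(i) Finite-time convergent graphs.** The null-cascade construction and Theorem 1 are due to Niwa et al. [1]. Our period argument is the counterpart, at the nodes, of their tracking of frequencies. Periodic sequences also appear in their Appendix C, where the DFT is used to interpret the base-$(k+1)$ graph. Averaging over one factor of $n$ at a time underlies hyper-hypercubes [4] and hyper-cuboids [5]. Nguyen et al. [5] treat the 1-peer exponential graph, for $n$ a power of two, by diagonalizing it and factoring the geometric sum. Other sparse factorizations of $\boldsymbol J$ are given in [6].

**(ii) Polynomials with positive coefficients.** Evans and Greene [7] study polynomials whose zeros are equally spaced points of the unit circle together with their conjugates. In the notation of Appendix B.1, they prove positivity when $\pi/2\le\phi\le\pi$, the angles are nonnegative, and the spacing satisfies $0<2\alpha<\pi/r$. Their work connects the problem with Rogers' continuous $q$-ultraspherical polynomials, and (7) is a form of the classical recurrence for that family. Our spacing can be wider: the second list of Example 2 has $2\alpha=4\pi/7$ and $r=2$. We have therefore proved Lemma 1 in full, without claiming priority for it.

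**(iii) Sparse nonnegative filters.** Steinerberger and Thomas [8, Lemma 2] use Carathéodory's theorem to find sparse nonnegative vectors orthogonal to prescribed eigenvectors of a graph. Appendix B.3 applies this idea to a cycle.

## D Limitations and future work

The padding rule of the original search is not fully specified in [1]. Theorem 1 covers every output under every padding rule, while termination is proved only for the rule in Theorem 2. The count (5) refers to the closed form, since Step 3 of the search can append redundant filters.

As in [1], we need $k\ge2$, and for fixed $k$ the count (5) grows at least linearly with the largest prime factor of $n$. We have not studied how the choice among admissible filters affects training.
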